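# The Exact Communication Requirement of Robust Predefined-Time Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-gradient-sum algorithms minimize a sum of costs on $\mathbb R^n$ in a prescribed time while each agent broadcasts only $n$ numbers, but a passing link error can bias them permanently. This paper determines exactly which communication resources admit a robust algorithm, meaning one whose messages settle to Lipschitz functions of the data and whose final error is at most proportional to the link errors. On any strongly connected system of scalar broadcast, multicast or point-to-point channels, such an algorithm exists if and only if the channels split into $n$ spanning trees and an $n$-weakly-partition-connected remainder. Exact convergence in a predefined time from arbitrary states then needs no further channel. In broadcast networks, $n$ numbers per agent suffice only when one agent is adjacent to all others, and the optimal worst-case dimension is $\lceil 3n/2\rceil$. On $k$-connected graphs, a continuous time-invariant algorithm attains dimension $n+\lceil n/k\rceil$, which is optimal on all large $k$-regular ones.

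## I. Introduction

In distributed optimization, networked agents minimize the sum of their private costs over a common vector in $\mathbb R^n$. Continuous-time designs are commonly judged by their settling time and by the dimension of the exchanged signals. Zhang, Guo and Zhou [1] compare predefined-time methods of dimensions $n$, $2n$ and $3n$. Building on the zero-gradient-sum (ZGS) flow [2], they obtain exact predefined-time convergence with dimension $n$.

This economy rests on a conserved quantity, which a link error can shift. Proportional-integral methods [3] avoid the problem by exchanging two vectors. Donato Ridgley, Freeman and Lynch [4] recover from faults with one vector, but their messages grow without bound. They describe this as a fundamental trade-off for single-Laplacian methods, and a similar trade-off appears in dynamic average consensus [5]. Rostami and Kia [6] use scalar messages, with projections that change forever and a constrained initialization. These works study particular templates and leave open what is possible in general.

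**Table I. Comparison With Existing Algorithms**

| Algorithm | Recovers from state errors | Messages settle | Predefined time | Broadcast dimension |
|---|---|---|---|---|
| [1] | No | Yes | Yes | $n$ |
| [3] | Yes | Yes | No | $2n$ |
| [4] | Yes | No | No | $n$ |
| [6] | No | No | No | $1$ |
| Theorem 1, any connected graph | Yes | Yes | Yes | $\le\lceil 3n/2\rceil$ |
| Theorem 2, $k$-connected graph | Yes | Yes | Yes | $n+\lceil n/k\rceil$ |

This paper settles the question without restricting the form of the algorithm. Its contributions are as follows.

1. A necessary and sufficient condition is proved for an arbitrary system of channels to support robust optimization. The condition is the same for asymptotic and for predefined-time convergence.
2. The least total broadcast dimension is found for every graph and every $n$. In general, the dimension $n$ of [1] is too small and the customary $2n$ is more than is needed.
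3. A clock-free, Hessian-free algorithm is given whose per-agent dimension is optimal on large rings, tori and hypercubes.

The lower bound splices different runs together, an idea from message-space theory [7] and local verification [8]. Testing equality by local broadcast is studied in [9]. Here agreement and gradient balance must be maintained on the same channels, and the main point is that no coding can make a channel serve both tasks.

## II. Notations and Preliminaries

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $\|\cdot\|$ be the Euclidean norm. The subspace
$$\mathcal Z=\Big\{\beta\in(\mathbb R^n)^N:\sum\nolimits_i\beta_i=0\Big\}$$
has dimension $n(N-1)$. The vector $\partial^l_{ij}\in\mathcal Z$ has $+1$ in entry $l$ of block $i$, $-1$ in entry $l$ of block $j$, and zeros elsewhere. In a graph, $\mathcal N[i]$ consists of $i$ and its neighbors.

Let $\mathcal E$ be a finite set of *channels*. Channel $e$ has an *audience* $A_e\subseteq\mathcal V$ with $|A_e|\ge2$ and a *sender* $o(e)\in A_e$. Two notions from hypergraph theory [10] are needed.

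A set of $N-1$ channels is a *spanning tree* if one can choose a pair $\{i_e,j_e\}\subseteq A_e$ for each of them so that the pairs form a tree on $\mathcal V$.

For a partition $\mathcal P$ of $\mathcal V$, let $\mathcal P(A)$ be the number of parts that meet $A$. A set $S\subseteq\mathcal E$ is *$n$-weakly-partition-connected* if
$$\sum_{e\in S}\big(\mathcal P(A_e)-1\big)\ge n(|\mathcal P|-1)\quad\text{for every }\mathcal P.\tag{1}$$

The next lemma is a real version of a result from list decoding [11], [12, Theorem 2.11]. A proof is included for completeness.

**Lemma 1.** Condition (1) holds if and only if there are vectors $p_e\in\mathbb R^n$, $e\in S$, such that
$$p_e^Tx_i=p_e^Tx_j\ \ (e\in S,\ i,j\in A_e)\quad\Longrightarrow\quad x_1=\dots=x_N.\tag{2}$$

*Proof:* Assume (2). Restrict $x$ to be constant on each part of $\mathcal P$ and zero on one part. This leaves $n(|\mathcal P|-1)$ unknowns and $\sum_e(\mathcal P(A_e)-1)$ equations with only the zero solution, so (1) holds.

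Assume (1). For nonempty $U\subseteq\mathcal V$, put $S(U)=\{e\in S:A_e\cap U\ne\emptyset\}$. By (1), $|S(\{i\})|\ge n$. Choose a maximal nonnegative integer vector $(k_i)$ subject to
$$\sum_{i\in U}k_i\le|S(U)|-n\quad\text{for all nonempty }U.$$
Every $i$ lies in a set for which this is tight. Since $|S(U)|$ is submodular, the union of two intersecting tight sets is tight. The maximal tight sets thus form a partition $\mathcal P$, and
$$\sum_ik_i=\sum_{e\in S}\mathcal P(A_e)-n|\mathcal P|\ge|S|-n.$$
The constraint for $U=\mathcal V$ gives equality.

Let $Q$ be a generic $(|S|-n)\times|S|$ matrix with $k_i$ rows supported on $S(\{i\})$ for each $i$. Hall's condition holds after any $n$ columns are deleted, so all maximal minors are nonzero. Hence $\ker Q$ has dimension $n$, and a kernel vector with $n$ zero entries vanishes. Write $\ker Q=\{(p_e^Tx)_{e}:x\in\mathbb R^n\}$.

Suppose the premise of (2) holds, and let $v_e$ be the common value on channel $e$. On $S(\{i\})$, the vector $v$ agrees with the kernel vector generated by $x_i$. So $Qv=0$, and $v_e=p_e^Tx$ for some $x$. The kernel vector generated by $x_i-x$ has at least $n$ zeros, so $x_i=x$. ∎

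## III. Problem Formulation

Agent $i$ knows a cost $f_i:\mathbb R^n\to\mathbb R$. All agents seek the minimizer $x^*$ of $F=\sum_if_i$. The sender of channel $e$ writes a scalar $y_e(t)$, and each other agent $i\in A_e$ reads $y_e(t)+d_{e,i}(t)$, where $d$ is the link error. Signals are measurable and locally bounded.

In the *broadcast model* of [1], $\mathcal G$ is a connected undirected graph, and agent $i$ sends on $m_i$ channels with audience $\mathcal N[i]$. In the *point-to-point model*, every audience has two members.

**Assumption 1.** The digraph with arcs $o(e)\to i$, $i\in A_e$, is strongly connected.

**Assumption 2.** Each $f_i$ is $\psi$-strongly convex with $\Psi$-Lipschitz gradient, where $0<\psi<\Psi$.

An *algorithm* gives each agent a causal system with a designated initial state. The system turns what the agent reads into what it writes and an estimate $x_i(t)$. Both system and initial state may depend on $f_i$ and on the public data, namely the channels, $n$, $\psi$, $\Psi$ and the desired settling time $T_m$. Clocks, discontinuities and unlimited memory are allowed. A *run* is any family of signals consistent with all these systems.

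Consider the test costs
$$f_i(x)=\tfrac\psi2\|x\|^2-b_i^Tx,\qquad x^*=X(b):=\frac1{N\psi}\sum_ib_i.\tag{3}$$

**Definition 1 (Robust algorithm).** An algorithm is *robust* if the following hold for the costs (3) and the designated initial states.

- **(S)** For each $b$ there is a run with $d=0$, called nominal, in which $y(t)\to\bar y(b)$. The map $\bar y$ is locally Lipschitz.
- **(R)** There is a constant $\gamma$, independent of $b$, such that every run satisfies
$$\limsup_{t\to\infty}\max_i\|x_i(t)-x^*\|\le\gamma\limsup_{t\to\infty}\|d(t)\|_\infty.$$

**Definition 2 (Robust predefined-time algorithm).** Such an algorithm satisfies (S), and satisfies (R) for all initial states and all costs in Assumption 2. Moreover, if $d=0$ from some time $t_0$ on, then $x_i(t)=x^*$ and $y(t)$ is constant for $t\ge t_0+T_m$, whatever the states at $t_0$.

*Remark 1.* A settling condition is needed for dimension to be a meaningful measure. Without it, any vector can be sent entry by entry over one channel.

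## IV. Main Results

### A. Characterization of the Feasible Channel Systems

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

- (a) A robust algorithm exists.
- (b) $\mathcal E$ is the disjoint union of $n$ spanning trees and an $n$-weakly-partition-connected set.
- (c) For every $T_m>0$, a robust predefined-time algorithm exists.

*Proof:* Clearly (c) implies (a). Steps 1–3 derive (b) from (a), and Steps 4–6 derive (c) from (b).

**Step 1: Splicing runs.** By Rademacher's theorem, $\bar y$ is differentiable at some $b^0$. Let the linear functional $J_e$ be the derivative of $\bar y_e$ there, and put $g_i(\beta)=\psi X(\beta)-\beta_i$. Call $\beta^1,\dots,\beta^N\in(\mathbb R^n)^N$ *compatible* if $J_e\beta^i=J_e\beta^j$ for all $e$ and all $i,j\in A_e$. We claim that compatibility implies
$$X(\beta^1)=\dots=X(\beta^N),\qquad\sum_ig_i(\beta^i)=0.\tag{4}$$

Put $b^i=b^0+\varepsilon\beta^i$. Give agent $i$ the cost with parameter $b^i_i$, and let it read and write exactly what it does in the nominal run $y(\cdot\,;b^i)$. This is a run with errors
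$$d_{e,i}(t)=y_e(t;b^i)-y_e(t;b^{o(e)}).$$
By compatibility, their limits as $t\to\infty$ are of smaller order than $\varepsilon$.

By (R) for the nominal runs, $x_i(t)\to X(b^0)+\varepsilon X(\beta^i)$. The true minimizer is $X(b^0)+\varepsilon X(\beta^\circ)$, where $\beta^\circ=(\beta^1_1,\dots,\beta^N_N)$. Apply (R) to the spliced run, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $X(\beta^i)=X(\beta^\circ)$ for every $i$, which implies both parts of (4).

**Step 2: Extracting the trees.** The compatible tuples form the common kernel of the functionals $J_e\beta^i-J_e\beta^j$ with $i,j\in A_e$. By (4), each entry of $\sum_ig_i(\beta^i)$ is a linear combination of these functionals. Hence there are vectors $u_e=(u_{e,i})_i\in\mathcal Z$, with $u_{e,i}=0$ for $i\notin A_e$, such that
$$\sum_ig_i(\beta^i)=\sum_{e,i}u_{e,i}J_e\beta^i$$
for all tuples. Setting all but one $\beta^i$ to zero gives $g_i(\beta)=\sum_eu_{e,i}J_e\beta$. Since $X$ vanishes on $\mathcal Z$,
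$$-\beta=\sum_{e\in\mathcal E}u_e\,J_e\beta\qquad(\beta\in\mathcal Z).\tag{5}$$

Apply the Cauchy–Binet formula to (5). It yields a set $I$ of $n(N-1)$ channels for which $(u_e)_{e\in I}$ is a basis of $\mathcal Z$ and, at the same time, $(J_e|_{\mathcal Z})_{e\in I}$ is a basis of its dual.

Each $u_e$ is a combination of vectors $\partial^l_{ij}$ with $i,j\in A_e$. By multilinearity of the determinant, each $u_e$, $e\in I$, can be replaced by one such vector so that the family remains a basis. For each $l$, the selected pairs then give a basis of the zero-sum subspace of $\mathbb R^N$, so they form a tree. Thus $I$ is a disjoint union of $n$ spanning trees.

**Step 3: The remaining channels.** Let $Y=\{\beta:J_e\beta=0\text{ for all }e\in I\}$. Then $\dim Y=n$ and $Y\cap\mathcal Z=\{0\}$. Since $\ker X=\mathcal Z$, the map $X|_Y$ has an inverse $L:\mathbb R^n\to Y$.

For $e\in S=\mathcal E\setminus I$, define $p_e^Tx=J_eLx$. If $x_1,\dots,x_N$ satisfy the premise of (2), then $Lx_1,\dots,Lx_N$ are compatible, and (4) gives $x_1=\dots=x_N$. Lemma 1 now proves (b).

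**Step 4: An iteration driven by residuals.** Assume (b). Let $I$ be the union of the trees, let $S=\mathcal E\setminus I$, and take $p_e$ from Lemma 1. For $e$ in tree $l$, set $u_e=\partial^l_{i_ej_e}$. These vectors form a basis of $\mathcal Z$. Below, $C$ denotes constants that depend only on public data.

Agent $i$ stores $x_i$, and the sender of $e$ stores a scalar $v_e$. For $z=(x,v)$, let $R(z)$ collect the residuals
$$\varrho_{e,i}=p_e^Tx_i-v_e\ \ (e\in S,\ i\in A_e),\qquad s_i=\nabla f_i(x_i)-\sum_{e\in I}u_{e,i}v_e.\tag{6}$$
The $s_i$ play the role of the sliding variables in [1], but $\sum_is_i=\sum_i\nabla f_i(x_i)$ now holds in every state. The map $R$ is Lipschitz. It vanishes at the point $z^*$ defined by $x_i=x^*$, $v_e=p_e^Tx^*$ on $S$, and $\sum_{e\in I}u_ev_e=(\nabla f_i(x^*))_i$.

Let $\bar x$ be the mean of the $x_i$. By (2), each $x_i-\bar x$ is a fixed linear function of the differences $\varrho_{e,j}-\varrho_{e,j'}$. Also,
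$$N\psi\|\bar x-x^*\|\le\|\nabla F(\bar x)\|\le\Big\|\sum_is_i\Big\|+\Psi\sum_i\|x_i-\bar x\|.$$
Solving (6) for $v$, we obtain $\|z-z^*\|\le C\|R(z)\|$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Z$. Define $z^+=\Gamma(z)$ by
$$x_i^+=\bar x-\frac1{N\Psi}\sum_js_j,\qquad v_e^+=p_e^Tx_1^+\ \ (e\in S),\qquad\sum_{e\in I}u_e(v_e^+-v_e)=\Pi s.$$
For $e\in S$ and $i\in A_e$, we have $v_e^+-v_e=p_e^T(x_i^+-x_i)+\varrho_{e,i}$. Thus all increments are linear in the residuals, and $\Gamma(z)=z+MR(z)$ for a public matrix $M$.

After one iteration the $x_i$ agree. They then follow gradient descent on $F$, which contracts by $\theta=1-\psi/\Psi$. Moreover, $\sum_{e\in I}u_ev_e^+=\Pi(\nabla f_i(x_i))_i$. Therefore, for a public constant $C_*$ and all $q\ge0$,
$$\|\Gamma^q(z)-z^*\|\le C\theta^q\|z-z^*\|,\qquad\|R(\Gamma^q(z))\|\le C_*\theta^q\|R(z)\|.\tag{7}$$

**Step 5: Sending residuals without extra channels.** A *round* consists of a fixed finite number of slots, each sampled at its midpoint. In the first slot, every channel $e$ carries $v_e$. The agents record what they read and evaluate their own residuals (6).

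In the other slots, the residual entries are relayed one at a time to all agents along fixed directed paths, which exist by Assumption 1. To pass a number $a$ over channel $e$, the sender writes $v_e+a$ and the reader subtracts its recorded value. Idle channels carry $v_e$.

If $\|d\|_\infty\le\delta$, each hop adds an error of at most $2\delta$. So agent $i$ obtains a copy $\hat R_i$ with $\|\hat R_i-R(z)\|\le C\delta$. If $z=z^*$ and $d=0$, every channel is constant throughout the round.

**Step 6: Predefined time and robustness.** Divide time into epochs of length $T_m/2$. Divide each epoch into rounds $q=0,1,\dots$ of lengths $2^{-q-2}T_m$. At the end of round $q$, agent $i$ projects its copy $\hat R_i^q$ onto the ball of radius $C_*\theta^q\|\hat R_i^0\|$ about the origin. It multiplies the result by $M$ and adds the appropriate entries to the variables it stores.

The increments are summable, so the iterates $z^q$ have a limit $z^\infty$. The next epoch starts from $z^\infty$, with all other registers cleared.

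Let $\omega=\|z^0-z^*\|$, and let $\delta$ bound the errors during the epoch. Projection onto a ball is 1-Lipschitz in the point and in the radius. By (7), it leaves $R(\Gamma^q(z^0))$ unchanged when the radius is $C_*\theta^q\|R(z^0)\|$. Hence $\epsilon_q=\|z^q-\Gamma^q(z^0)\|$ satisfies
$$\epsilon_0=0,\qquad\epsilon_{q+1}\le C(\epsilon_q+\delta),$$
so $\epsilon_q\le C_q\delta$ for constants $C_q$. The projection also gives $\sum_{j\ge q}\|z^{j+1}-z^j\|\le C\theta^q(\omega+\delta)$. Together with (7),
$$\|z^\infty-z^*\|\le C\theta^q(\omega+\delta)+C_q\delta\quad\text{for every }q.\tag{8}$$

If $\delta=0$, letting $q\to\infty$ gives $z^\infty=z^*$. Every interval of length $T_m$ contains a whole epoch, which proves predefined-time convergence. For the costs (3), $z^*$ is linear in $b$, so (S) holds.

For general $\delta$, fix $q$ with $C\theta^q\le1/2$ in (8). The next epoch then starts with error at most $\omega/2+C'\delta$. The error within an epoch is at most $C(\omega+\delta)$, and (R) follows. ∎

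*Remark 2 (Discrete Time).* The construction uses a common clock, and its rounds accumulate at the end of each epoch, in the spirit of the time scaling of [13]. Stopping each epoch after the fixed number of rounds chosen above gives a periodic discrete-time algorithm that is robust and converges linearly. Steps 1–3 do not depend on the time axis, so (b) is also the exact condition in discrete time.

### B. Optimal Communication Dimensions

**Corollary 1.** Under Assumption 1, a point-to-point system admits a robust algorithm if and only if its undirected multigraph contains $2n$ edge-disjoint spanning trees.

*Proof:* By the Tutte–Nash-Williams theorem [14], a multigraph satisfies (1) if and only if it contains $n$ edge-disjoint spanning trees. ∎

The minimum cut therefore does not decide feasibility. A path with $n$ channels in each direction of each edge is feasible, with minimum cut $2n$. A ring with $N>2n$ and $2n-1$ channels per edge is infeasible, with minimum cut $4n-2$.

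For the broadcast model, let $\sigma_n(\mathcal G)$ be the minimum of $\sum_ir_i$ over nonnegative integers $r_i$ satisfying
$$\sum_ir_i\big(\mathcal P(\mathcal N[i])-1\big)\ge n(|\mathcal P|-1)\quad\text{for every }\mathcal P.\tag{9}$$

**Corollary 2.** Let $\mathcal G$ have maximum degree $\Delta$. The following hold both for robust algorithms and for robust predefined-time algorithms.

1. The least total dimension is exactly
$$\min\sum_im_i=n(N-1)+\sigma_n(\mathcal G).$$
2. Dimension $n$ per agent is feasible if and only if some agent is adjacent to all others.
3. Dimension $\lceil3n/2\rceil$ per agent is always feasible.
4. If $N>n(\Delta+1)$, some agent needs dimension at least $n+\lceil n/\Delta\rceil$. In particular, item 3 is optimal on paths and rings with $N>3n$.
5. If $\mathcal G$ is a tree with matching number $\nu$, then $\sigma_n(\mathcal G)=n\nu$.

*Proof:* The lower bound in item 1 follows from Theorem 1(b). Conversely, take $r$ satisfying (9), and root a spanning tree of $\mathcal G$ at an agent with $r_i\ge1$. Give each agent $r_i$ channels. Give each non-root agent $n$ more, each paired with the edge to its parent. Then (b) and Assumption 1 hold.

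Next, (9) holds whenever $r_i+r_j\ge n$ on the edges of some spanning tree. Indeed, the two ends of such an edge share $n$ channels, so vectors $p_e$ in general position satisfy (2). Taking $r_i=\lceil n/2\rceil$ proves item 3. Taking $r_i=n$ at an agent adjacent to all others, and zero elsewhere, proves sufficiency in item 2.

The partition into singletons gives $\Delta\sigma_n\ge n(N-1)$. A total of $nN$ requires $\sigma_n\le n$, and hence $\Delta=N-1$. This completes item 2. For item 4, the same inequality gives
$$\Delta\max_im_i\ge n(\Delta+1)(1-1/N)>n(\Delta+1)-1,$$
and the left side is an integer.

On a tree, the bipartition at an edge $ij$ forces $r_i+r_j\ge n$, so $\sigma_n\ge n\nu$. By König's theorem there is a vertex cover of size $\nu$. Setting $r_i=n$ on it proves item 5. ∎

Non-smooth algorithms may have only Hölder error bounds. Much of the obstruction survives without any Lipschitz condition.

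**Proposition 1.** Weaken Definition 1 to require only that $\bar y$ is continuous and that $x_i(t)\to x^*$ whenever $d(t)\to0$. If $\mathcal V$ has $\nu\ge1$ bipartitions such that no audience crosses two of them, then $|\mathcal E|\ge n(N-1+\nu)$.

*Proof:* Splice two nominal runs as in Step 1. If $\bar y(b)$ and $\bar y(b')$ agree on the channels crossing a bipartition, the errors tend to zero, so $X(b)=X(b')$. If they agree on all channels, splicing agent $i$ from $b$ with the others from $b'$ leaves the minimizer at $X(b')$, so $b_i=b_i'$. Thus $\bar y$ is injective.

Partition $\mathcal E$ into sets $\mathcal E_1,\dots,\mathcal E_\nu$, with $\mathcal E_l$ containing the channels that cross bipartition $l$. Consider the continuous map
$$(\xi_1,\dots,\xi_\nu,\zeta)\in(\mathbb R^n)^\nu\times\mathcal Z\ \longmapsto\ \big(\bar y_{\mathcal E_l}(\mathbf 1\otimes\xi_l+\zeta)\big)_l\in\mathbb R^{\mathcal E}.$$
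If the bound fails, the Borsuk–Ulam theorem gives a unit vector with the same image as its negative. The first splicing property forces every $\xi_l=0$. Injectivity then forces $\zeta=0$, a contradiction. ∎

*Remark 3.* Apply Proposition 1 to the edges of a maximum matching in a tree. The optimum $n(N-1+\nu)$ is then unchanged under the weaker requirements. Applied to two agents at distance at least three, it rules out dimension $n$ on every graph of diameter at least three.

### C. A Time-Invariant Predefined-Time Algorithm

Let $\mathcal G$ be $k$-connected, so that $N>k$ and deleting fewer than $k$ agents leaves it connected. Put $r=\lceil n/k\rceil$. Agent 1 broadcasts $x_1\in\mathbb R^n$. Every other agent $i$ broadcasts $r$ scalars and a vector $w_i\in\mathbb R^n$.

Call these scalars and the $n$ entries of $x_1$ *shares*, and denote them by $v_e$. Two distinct shares are adjacent if their owners coincide or are neighbors. For each share $e$ not owned by agent 1, choose positive weights $a_{ee'}$ on its adjacent shares, with sum one.

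Assign the standard basis vectors $p_e$ to the shares of agent 1. For the other shares, solve $p_e=\sum_{e'}a_{ee'}p_{e'}$. Then $p_e$ is the absorption distribution of a random walk, so it is well defined and $\|p_e\|\le1$. The next lemma adapts the rubber-band argument of Linial, Lovász and Wigderson [15].

**Lemma 2.** For almost all weights and every $i$, the vectors $p_e$ of the shares owned by $\mathcal N[i]$ span $\mathbb R^n$.

*Proof:* Delete fewer than $n$ shares. Agent 1 keeps a share, and fewer than $k$ agents lose all of theirs. The remaining agents are connected and include a member of $\mathcal N[i]$. By Menger's theorem, $n$ disjoint paths therefore join the shares of agent 1 to shares $e_1,\dots,e_n$ owned by $\mathcal N[i]$.

Extend these paths to a spanning forest rooted at the shares of agent 1. When each share puts all its weight on its parent, the system defining $p$ is nonsingular and $\det[p_{e_1},\dots,p_{e_n}]=\pm1$. This determinant is a rational function of the weights, so it is nonzero almost everywhere. ∎

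Choose vectors $D_{ie}$ with $\sum_eD_{ie}p_e^T=I_n$, where $e$ ranges over the shares of $\mathcal N[i]$. Fix a spanning tree rooted at agent 1, and let $\mathcal C_i$ be the children of $i$. For $0<\alpha<1$, use a norm-normalized form of the unilateral power feedback of [1]:
$$\varphi(\tau)=\exp(\tau^\alpha)\tau^{1-\alpha},\qquad\Phi(s)=\varphi(\|s\|)\frac{s}{\|s\|},\qquad\Phi(0)=0.$$
With hats denoting the values available to the agent concerned, the algorithm is
$$\begin{aligned}
\dot x_1&=-c\,\Phi(\eta s),\qquad s=\nabla f_1(x_1)+\textstyle\sum_{j\in\mathcal C_1}\hat w_j,\\
\dot v_e&=-c\,\Phi\big(v_e-\textstyle\sum_{e'}a_{ee'}\hat v_{e'}\big),\\
\dot x_i&=-c\,\Phi\big(x_i-\textstyle\sum_eD_{ie}\hat v_e\big),\\
\dot w_i&=-c\,\Phi\big(w_i-\nabla f_i(x_i)-\textstyle\sum_{j\in\mathcal C_i}\hat w_j\big).
\end{aligned}\tag{10}$$
The last three lines apply to the agents other than 1.

To select the gains, write those lines as
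$$\dot z_a=-c\,\Phi\big(z_a-\Theta_a(x_1,z)-\tilde d_a\big),$$
where $z_a$ ranges over the blocks $v_e,x_i,w_i$. Choose $B\ge\sqrt n$ with $\|\tilde d_a\|\le B\|d\|_\infty$ for all $a$.

Let $\Lambda$ be the matrix of blockwise Lipschitz bounds of $\Theta$ in $z$. Its nonzero entries are the numbers $a_{ee'}$, $\|D_{ie}\|$, $\Psi$ and $1$. It is block triangular, and its diagonal blocks are the transient matrix of the walk, zero, and a nilpotent matrix. Its spectral radius is thus below one, so $h=(I-\Lambda)^{-1}\mathbf 1$ satisfies $h\ge\mathbf 1$ and $\Lambda h=h-\mathbf 1$. Define
$$H=\max_ah_a,\quad\kappa=\frac\Psi\psi,\quad\ell=\max\{1,N\Psi\},\quad\lambda=(8H\ell)^{-1/(1-\alpha)},$$
$$\mu=\frac\lambda{6\kappa},\qquad\vartheta=\min\Big\{\frac1{8H^2},\frac\psi{12\kappa H}\Big\}.$$

**Theorem 2.** Suppose that $\mathcal G$ is $k$-connected and Assumption 2 holds. If $\eta=\lambda/(12\kappa NH)$ and $c\ge1/(\alpha\mu\vartheta T_m)$, then (10) is a robust predefined-time algorithm of dimension at most $n+\lceil n/k\rceil$ per agent. If $\mathcal G$ is also $k$-regular and $N>n(k+1)$, no robust algorithm has a smaller maximum dimension.

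*Proof:* Optimality is item 4 of Corollary 2. Convergence is proved in three steps.

**Step 1: Error coordinates.** For fixed $x_1$, the fixed point $\bar z(x_1)$ of $\Theta$ is
$$v_e=p_e^Tx_1,\qquad x_i=x_1,\qquad w_i=\sum_{j\text{ in the subtree of }i}\nabla f_j(x_1).$$
Each block is $\ell$-Lipschitz in $x_1$. Put $\tilde z_a=z_a-\bar z_a(x_1)$ and
$$V=\max\Big\{\frac\psi{4H}\|x_1-x^*\|,\ \max_a\frac{\|\tilde z_a\|}{h_a}\Big\}.$$
Along any Carathéodory solution, $V$ is absolutely continuous. At almost every time, its derivative equals that of a term attaining the maximum.

Consider such a time with $V>2B\|d(t)\|_\infty$. Then
$$\|s-\nabla F(x_1)\|\le2NHV,\qquad\|\nabla F(x_1)\|\le4\kappa NHV,$$
so $\|s\|\le6\kappa NHV$. Since $\varphi(\lambda\tau)\le\lambda^{1-\alpha}\varphi(\tau)$,
$$\|\dot x_1\|\le c\,\varphi(\lambda V/2)\le\frac{c\,\varphi(V/2)}{8H\ell}.\tag{11}$$

**Step 2: Decrease of $V$.** Suppose the first term attains the maximum. By strong convexity, the component of $s$ along $x_1-x^*$ is at least $4NHV-2NHV=2NHV$. Hence $\eta\|s\|\ge\mu V$, and the cosine between these two vectors is at least $1/(3\kappa)$. It follows that
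$$\dot V\le-\frac{c\psi}{12\kappa H}\varphi(\mu V).$$

Suppose instead that $\|\tilde z_a\|=h_aV$. The argument of $\Phi$ in the equation for $z_a$ differs from $\tilde z_a$ by at most $(\Lambda h)_aV+V/2=(h_a-\frac12)V$. Its component along $\tilde z_a$ is therefore at least $V/2$, and its norm is at most $2HV$. Using (11),
$$h_a\dot V\le-\frac{c\,\varphi(V/2)}{4H}+\ell\|\dot x_1\|\le-\frac{c\,\varphi(V/2)}{8H}.$$
Since $\mu\le1/2$, both cases give $\dot V\le-c\vartheta\varphi(\mu V)$. In particular, solutions exist for all forward time.

**Step 3: Settling time.** Almost everywhere on the set where $V>2B\|d(t)\|_\infty$,
$$\frac{d}{dt}\exp\big(-(\mu V)^\alpha\big)\ge\alpha\mu\vartheta c\ge\frac1{T_m}.$$
The differentiated quantity lies in $(0,1]$. Thus, if $\|d(t)\|_\infty\le\delta$ for $t\ge t_0$, then $V\le2B\delta$ for all $t\ge t_0+T_m$. At those times,
$$\max_i\|x_i(t)-x^*\|\le2BH(1+4/\psi)\,\delta.$$
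This proves (R). For $\delta=0$, it shows that the state reaches $(x^*,\bar z(x^*))$ within $T_m$. This state is linear in $b$ for the costs (3), so (S) holds. ∎

*Remark 4.* With $\Phi(s)=s$ and $\lambda=1/(8H\ell)$, Steps 1 and 2 give exponential convergence. Ordinary linear feedback therefore achieves dimension $\lceil3n/2\rceil$ on every 2-connected graph.

For $k=1$, algorithm (10) has dimension $2n$. The next result shows that smooth time-invariant designs cannot improve on this in general, although Corollary 2 does.

**Proposition 2.** Let $\mathcal G$ be a path of $n+1$ agents, each with $4n$ leaves attached. For the costs (3), let the agents run finite-dimensional systems $\dot\xi_i=G_i(\xi_i,(y_j)_{j\sim i},b_i)$. Suppose that $G_i$ is $C^1$ and that $x_i,y_i$ are $C^1$ functions of $(\xi_i,b_i)$. Suppose also that for $b=0$ there is an equilibrium with nonsingular Jacobian, and that its continuation to nearby $b$ has $x_i=X(b)$. Then some $m_j\ge2n$.

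*Proof:* Assume $m_j<2n$ for every agent $j$ on the path. Let $J_j$ be the derivative of its equilibrium message with respect to $b$.

The Jacobian rows belonging to the leaves $i$ of $j$ have full rank. They consist of the diagonal blocks $\partial G_i/\partial\xi_i$ and a coupling of rank at most $m_j$. So at most $m_j$ of these blocks are singular, and more than $m_j$ are invertible. For each leaf with an invertible block, the linearized equilibrium equation gives matrices $P_i,Q_i$ with
$$X(\beta)=P_iJ_j\beta+Q_i\beta_i.$$

Suppose some functional $a^TX$ is outside the row space of $J_j$. Then $a^TQ_i\ne0$ for all these leaves. The functionals $a^TX(\beta)-a^TQ_i\beta_i$ are independent, as is seen by testing on block $j$ and then on each leaf. They all lie in a row space of dimension at most $m_j$, which is impossible.

Every $J_j$ therefore has the rows of $X$ in its row space. Stacked together, these matrices have rank at most $n+(n+1)(n-1)<n(n+1)$.

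Now suppose that $J_j\beta=0$ for all $j$ on the path. Restrict $\beta$ and the state variation to one path agent and its leaves, and set them to zero elsewhere. This still solves the linearized equilibrium equations, whose solution is unique. The other agents' estimates do not vary, so $\beta$ sums to zero on that star. This holds for all $n+1$ stars, so the stacked rank is at least $n(n+1)$, a contradiction. ∎

## V. Analytical Verification

### A. A Ring With Planar Decisions

Take $n=2$ and a ring with $N\ge4$ agents. Let agent 2 track the first entry of $x_1$, let agent $N$ track the second, and let every other non-root agent average the shares of its two neighbors. Then
$$p_i=\frac1{N-2}\,[\,N-i,\ i-2\,]^T,\qquad2\le i\le N.$$
The walk is absorbing and any two of these vectors are independent. This is all that the proof of Theorem 2 requires of the weights. Hence (10) works with three scalars per agent.

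The same $N-1$ shares satisfy (2), and the singleton partition gives $\sigma_2\ge N-1$. The optimal total is thus $3(N-1)$. For $N=6$, the totals are as follows.

| Scheme | Total dimension |
|---|---|
| Primal states only (cannot be robust) | 12 |
| Optimum, attained by Theorem 1 | 15 |
| Time-invariant algorithm (10) | 17 |
| Two vectors per agent | 24 |

### B. A Torus

The $7\times7$ toroidal grid is 4-regular and 4-connected. For $n=8$, Theorem 2 shows that the optimal per-agent dimension is exactly 10, whereas two-vector methods use 16.

## VI. Conclusion

Robust distributed optimization needs $n$ spanning trees of channels to balance the gradients and a separate, weakly partition-connected set of channels to maintain agreement. These resources also suffice for exact recovery from any state in a predefined time. For broadcast networks, the resulting worst-case dimension is $\lceil3n/2\rceil$.

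The algorithms are designed offline from the network. Their gains and noise constants have not been optimized and may be large. The trade-off between extra channels and noise amplification remains open, as does an exact characterization for smooth time-invariant algorithms.
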